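\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\bA}{\mathbf A}
\newcommand{\bK}{\mathbf K}
\newcommand{\bb}{\mathbf b}
\newcommand{\bg}{\mathbf g}
\newcommand{\bp}{\mathbf p}
\newcommand{\bs}{\mathbf s}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bl}{\boldsymbol\lambda}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cV}{\mathcal V}
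\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\lminp}{\lambda_{\min}^+}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sqn}[1]{\|#1\|^2}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The price of time variation in decentralized optimization\\ with private affine constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When all agents have the same affine constraint, a time-varying network prevents acceleration with respect to the graph, but not with respect to the constant constraint matrix.
We show that with private constraints it can prevent both.
Let $\chi$ be the condition number of the graphs, $\theta$ that of the averaged constraints, and $J$ the joint condition number of the constraints and one graph.
A network frozen at any moment needs $O(\sqrt J)$ communications per gradient step of an optimal method.
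We prove that a changing network needs $\Theta(\min\{J,\chi\sqrt\theta\})$ in the worst case, so the loss can be a factor $\chi$, against $\sqrt\chi$ without constraints.
More generally, we find the optimal complexity in terms of the number of distinct graphs per time window.
For arbitrary switching among $q$ identifiable graphs it is $\Theta(\min\{J,\sqrt{qJ},\chi\sqrt\theta\})$.
The lower bounds hold for linear-span first-order methods, and a primal method attains them up to absolute constants.
\end{abstract}

\section{Introduction}
In sensor networks and power systems, agents often have to agree on a decision that satisfies linear equations known only to some of them.
The equations describe physical laws and stay fixed, whereas the communication links come and go.
Methods for such problems go back at least to \cite{nedic2010}.

For smooth strongly convex objectives with condition number $\kappa$, put $N=\sqrt\kappa\log(1/\eps)$.
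Without constraints, the optimal number of communications is $N\sqrt\chi$ on a static network with condition number $\chi$ \cite{scaman2017}, and $N\chi$ on a time-varying one \cite{kovalev2021adom,kovalev2021lower,li2021}.
Two edge changes per round already force the slower rate \cite{metelev2023}.
If changes are at least $\tau$ rounds apart, the network factor improves to $\sqrt\chi+\chi/\tau$ \cite{dvinskikh2026}.

Salim et al.\ \cite{salim2022} gave an optimal method for a single affine constraint, and identical local constraints on a static network were treated in \cite{rogozin2022}.
Yarmoshik, Rogozin and Gasnikov \cite{source} passed to time-varying networks.
They regard the constraint as a static inner network placed inside each node of the changing outer one.
For a common constraint with condition number $\theta$, the cost is $N\chi$ communications and $N\sqrt\theta$ matrix multiplications.
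Only the level that changes loses its square root.
For distinct constraints on a static network, the optimal number of communications in terms of $\chi$ and a mixed condition number $\theta$ is $N\sqrt{\chi\theta}$ \cite{mixed2026}.

The two-level picture of \cite{source} suggests a question that seems not to have been asked.
Let $J$ bound the condition number of the whole two-level network at every moment.
It ranges from $\max\{\chi,\theta\}$, as for identical constraints, to about $\chi\theta$.
If the network is frozen at any moment, the method of \cite{salim2022} solves the problem in $O(N\sqrt J)$ steps.
\emph{How much slower can the changing network be than all of its snapshots? In particular, can changes of the outer level take the square root away from the static inner level?}

They can. We prove that the optimal number of communications is
\[
\Theta\big(N\min\{J,\ \chi\sqrt\theta\}\big).
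\]
For example, there are problems with $J=\theta=\chi^2$ in which every snapshot needs $O(N\sqrt\theta)$ steps, while the changing network needs $\Omega(N\theta)$.
Identical constraints with the same three parameters need $O(N\sqrt\theta)$ steps on any changing network.

We also identify what controls the loss: the number of distinct graphs that occur in a time window.
We obtain matching bounds for every concave bound on this number.
The upper bound rests on a gossip procedure that keeps one multiplier per graph.
It appears to be new even without constraints, where it shows that arbitrary switching among $q$ graphs costs $\Theta(N\sqrt{\chi\min\{q,\chi\}})$ communications.
Our method uses only primal gradients, so it also supplies the primal algorithm left open in \cite{source}.

\subsection{Basic definitions and assumptions}
\begin{itemize}
\item Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$.
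\item We allow $d=\infty$, in which case $\R^d$ means $\ell_2$.
\item For $B\succeq0$, the inequality $\lminp(B)\ge1/\xi$ means that $\dist^2(x,\ker B)\le\xi\ip{x}{Bx}$ for all $x$.
\end{itemize}

\noindent\textbf{Notation}
\begin{itemize}
\item Bold symbols are stacked over the agents, and $\one$ is the vector of ones in $\R^n$.
\item $P_\cY$ is the orthogonal projection onto a closed affine subspace $\cY$, and $\sqn{x}_B=\ip{x}{Bx}$.
\item Constants in $O$, $\Omega$ and $\Theta$ are absolute. We do not optimize them.
\end{itemize}

\section{Problem formulation}
\subsection{Objective and constraints}
Agent $i$ knows $f_i$, $A_i$ and $b_i$. The agents solve
\begin{equation}\label{eq:problem}
\min_{x_1,\dots,x_n\in\R^d}F(\bx)=\sum_{i=1}^nf_i(x_i)
\quad\text{s.t.}\quad A_ix_i=b_i\ \ (i=1,\dots,n),\quad x_1=\dots=x_n.
\end{equation}
The constraints are assumed consistent, and $\bx^*$ is the solution.
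Let $\bA=\diag(A_1,\dots,A_n)$, let $\cL$ be the consensus subspace, and let $\cV=\cL\cap\ker\bA$.
The feasible set is $\cX=\bx^*+\cV$.
All methods start at zero. We call $\bx$ an \emph{$\eps$-solution} if
\[
\sqn{\bx-\bx^*}\le\eps R_0^2,\qquad R_0^2=\sqn{\bx^*}+\sqn{\nabla F(\bx^*)}/L^2 .
\]

\subsection{Decentralized communication}
The $k$-th communication round takes place on an undirected graph with a \emph{gossip matrix} $W(k)$.
This matrix is symmetric and positive semidefinite, its nonzero off-diagonal entries correspond to the edges, and its kernel is spanned by $\one$.
We normalize so that $W(k)\preceq I$ and $A_i^\top A_i\preceq I$, and assume that for all $k$
\begin{equation}\label{eq:params}
\lminp(W(k))\ge\frac1\chi,\qquad
\lminp\Big(\frac1n\sum_{i=1}^nA_i^\top A_i\Big)\ge\frac1\theta,\qquad
\lminp\big(\bA^\top\bA+W(k)\otimes I\big)\ge\frac1J,
\end{equation}
where $\chi,\theta,J\ge1$.
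The last operator has kernel $\cV$. The parameter $\theta$ is the mixed condition number of \cite{mixed2026}.

The relevant range is
\begin{equation}\label{eq:range}
\max\{\chi,\theta\}\le J\le3\chi\theta .
\end{equation}
Indeed, testing the third inequality on consensus vectors gives the second with $\theta=J$.
If $\cV\ne0$, testing it on $u\otimes v$ with $v\in\bigcap_i\ker A_i$ gives the first with $\chi=J$.
Conversely, write $\bx\perp\cV$ as $\by+\bz$ with $\by\in\cL$ and $\bz\perp\cL$.
Then $\sqn\by\le\theta\sqn{\bA\by}\le2\theta\sqn{\bA\bx}+2\theta\sqn\bz$ and $\sqn\bz\le\chi\sqn\bx_{W(k)\otimes I}$, so $J=3\chi\theta$ is always valid.
For identical $A_i$ one can take $J=\max\{\chi,\theta\}$.

\begin{definition}
Let $Q:[1,\infty)\to[1,\infty)$ be concave and nondecreasing, with $Q(t)\le t$.
A network is \emph{$Q$-varying} if any $t$ consecutive rounds use at most $\lceil Q(t)\rceil$ distinct gossip matrices.
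For $\xi\ge1$, let $T_Q(\xi)$ be the solution $T\ge1$ of $T^2=\xi Q(T)$.
\end{definition}

The ratio $Q(t)/t$ is nonincreasing, because $Q$ stays concave when extended by $Q(t)=t$ on $[0,1]$.
Hence $T_Q$ is well defined and increasing, and
\begin{equation}\label{eq:TQ}
\sqrt\xi\le T_Q(\xi)\le\xi,\qquad T_Q(c\xi)\le c\,T_Q(\xi)\quad(c\ge1).
\end{equation}
Static networks correspond to $Q\equiv1$, and unrestricted ones to $Q(t)=t$.
The optimal network factor will be
\begin{equation}\label{eq:Gamma}
\Gamma=\min\big\{T_Q(J),\ \sqrt\theta\,T_Q(\chi)\big\}.
\end{equation}

For the upper bounds, the agents know $L,\mu,\chi,\theta,J,Q$ and a \emph{label} identifying the current gossip matrix, such as its index in a list of operating modes.
They do not need the future labels or the rows of other agents.
For $Q(t)=t$ no labels are needed, since every round can be treated as new.

\section{Lower bounds}
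We use the linear-span model of \cite{scaman2017,kovalev2021lower,source}.

\begin{definition}\label{def:alg}
A \emph{first-order decentralized algorithm} keeps a subspace $\cM_i\subseteq\R^d$ at each agent, initially $\{0\}$.
A step enlarges all these subspaces in one of three ways.
\begin{enumerate}
\item A gradient step adds $\nabla f_i(x)$ and $\nabla f_i^*(x)$ for $x\in\cM_i$.
\item A matrix step adds $A_i^\top b_i$ and $A_i^\top A_ix$ for $x\in\cM_i$.
\item A communication adds the subspaces of the current neighbors of $i$.
\end{enumerate}
The output of agent $i$ belongs to $\cM_i$.
\end{definition}

The coefficients are unrestricted, so the following bounds hold even if the whole sequence of graphs is known in advance.
In both theorems $C_0$ and $\eps_0$ are positive absolute constants.

\begin{theorem}\label{thm:lower}
Let $\kappa\ge2$, let $\chi,\theta\ge C_0$ and $J$ satisfy \eqref{eq:range}, and fix $Q$.
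There are a problem \eqref{eq:problem} with $d=\infty$ and a periodic $Q$-varying network satisfying \eqref{eq:params} on which, for every $\eps\le\eps_0$, every first-order decentralized algorithm needs
\[
\Omega\Big(\Gamma\sqrt\kappa\log\frac1\eps\Big)\ \text{communications}
\]
to find an $\eps$-solution, however many local steps it takes.
In this problem all $f_i$ are equal, and the nonzero spectrum of $\bA^\top\bA$ lies in $[1/4,3/4]$.
\end{theorem}

The inner network of the hard problem is a path with about $\sqrt\theta$ edges, and different edges belong to different sets of agents.
To advance along the path, information must be handed from one set to the next.
At each moment the graph has a single bottleneck, placed between the two sets involved in the current handover.
The sets used in other parts of the path are spread evenly over both sides of the bottleneck.
Thus a frozen graph delays only a small fraction of the handovers, which keeps $J$ small, while the changing graph delays all of them.
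The proof is in the Appendix.

The $O(N\chi)$ communication bound of \cite{source} is stated without requiring equal $A_i$.
Theorem~\ref{thm:lower} shows that some such requirement is necessary, even when $\bA^\top\bA$ has condition number at most $3$.
This agrees with the static results of \cite{mixed2026}.

The same networks give a bound without constraints. It also covers $\theta<C_0$, where $\Gamma=O(T_Q(\chi))$.

\begin{theorem}\label{thm:lower-free}
Let $\kappa\ge26$ and $\chi\ge C_0$, and fix $Q$.
There are a problem with $\bA=0$, $d=\infty$ and a periodic $Q$-varying network with $\lminp(W(k))\ge1/\chi$ on which, for every $\eps\le\eps_0$, every first-order decentralized algorithm needs $\Omega(T_Q(\chi)\sqrt\kappa\log\frac1\eps)$ communications to find an $\eps$-solution.
\end{theorem}

\section{Application of accelerated gradient tracking}
We first reduce \eqref{eq:problem} to projections of constant accuracy.

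\begin{definition}
Let $\delta=1/24$. An \emph{approximate projector} onto a closed affine subspace $\cY$ is a map $\cR_\cY$ such that, for all $\bx$,
\[
P_\cY\cR_\cY(\bx)=P_\cY\bx,\qquad\dist(\cR_\cY(\bx),\cY)\le\delta\dist(\bx,\cY).
\]
Different calls may use different maps.
\end{definition}

Algorithm~\ref{alg:epoch} minimizes a convex $L_H$-smooth function $H$ over $\cY$.
It is a variant of accelerated gradient tracking \cite{qu2020,li2021} with a general subspace in place of the consensus subspace.
We write $\cU$ for the linear subspace parallel to $\cY$.

\begin{algorithm}[ht]
\caption{$\textsc{Epoch}(H,L_H,\cY,\by^0,M)$}\label{alg:epoch}
\begin{algorithmic}[1]
\STATE $\bx^0=\by^0$, \ $\bs^{-1}=\bg^{-1}=0$
\FOR{$k=0,\dots,M-1$}
\STATE $\bg^k=\nabla H(\by^k)$
\STATE $\bs^k=\cR_\cU(\bs^{k-1}+\bg^k-\bg^{k-1})$
\STATE $\bx^{k+1}=\by^k-\bs^k/(2L_H)$
\STATE $\by^{k+1}=\cR_\cY\big(\bx^{k+1}+\frac{k}{k+3}(\bx^{k+1}-\bx^k)\big)$
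\ENDFOR
\RETURN $\bx^M$
\end{algorithmic}
\end{algorithm}

To solve \eqref{eq:problem}, start from $\bx=\bl=0$ and repeat
\begin{equation}\label{eq:restart}
\bx^+=\textsc{Epoch}\big(F-\ip{\bl}{\cdot},\,L,\,\cX,\,\bx,\,\lceil96\sqrt\kappa\rceil\big),\qquad
\bl^+=\nabla F(\bx^+)-\cR_\cV\big(\nabla F(\bx^+)-\bl\big).
\end{equation}

\begin{theorem}\label{thm:outer}
After $j$ repetitions of \eqref{eq:restart}, $\sqn{\bx-\bx^*}\le4^{-j}R_0^2$.
Hence, for $\eps\le1/2$, an $\eps$-solution costs $O(N)$ gradients and $O(N)$ calls of $\cR_\cX$ and $\cR_\cV$.
\end{theorem}

The proof is in the Appendix.

\section{Computing the projections}
Chebyshev polynomials need the same operator in every round.
Suppose instead that round $t$ offers the operator $\bK_{a_t}$, where the labels $a_t\in\{1,\dots,q\}$ arrive in any order.
Algorithm~\ref{alg:switch} stores a multiplier for each label and uses it only when that label occurs.
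For $q=1$ it is the primal-dual method of \cite{drori2015} with zero objective, followed by averaging as in \cite{applegate2023}.
Keeping one correction per operator is reminiscent of Dykstra's algorithm \cite{dykstra1983}.

\begin{algorithm}[ht]
\caption{Gossip with one multiplier per label}\label{alg:switch}
\begin{algorithmic}[1]
\REQUIRE $\bx^0$, number of rounds $T$
\STATE $\bz_a=0$ for every label $a$
\FOR{$t=1,\dots,T$}
\STATE $\bv^t=\bx^{t-1}-\bz_{a_t}$
\STATE $\bx^t=\bv^t-\bK_{a_t}\bv^t$
\STATE $\bz_{a_t}\leftarrow\bz_{a_t}+\bK_{a_t}\bv^t$
\ENDFOR
\RETURN $\bv=\frac1T\sum_{t=1}^T\bv^t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:switch}
Let $\bK_1,\dots,\bK_q$ be symmetric operators with a common kernel $\cU$, with $0\preceq\bK_a\preceq\frac12I$ and $\lminp(\bK_a)\ge1/\xi$.
For every sequence of labels, the output of Algorithm~\ref{alg:switch} satisfies
\[
P_\cU\bv=P_\cU\bx^0,\qquad\dist(\bv,\cU)\le\frac{\sqrt{2q\xi}}{T}\dist(\bx^0,\cU).
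\]
\end{theorem}

The operators need not commute or be close to one another.
On a $Q$-varying network $q\le2Q(T)$, so
\begin{equation}\label{eq:T}
T=\lceil T_Q(4\xi/\delta^2)\rceil=O(T_Q(\xi))
\end{equation}
rounds give an approximate projector onto $\cU$. This leads to two implementations of $\cR_\cX$.
\begin{itemize}
\item \emph{Joint.} Run Algorithm~\ref{alg:switch} with the operators $\frac14(\bA^\top\bA+W(k)\otimes I)$, replacing each product $\bK_{a_t}\bv^t$ by $\bK_{a_t}\bv^t-\frac14\bA^\top\bb$.
\item \emph{Nested.} Obtain $\cR_\cL$ from Algorithm~\ref{alg:switch} with the operators $\frac12W(k)\otimes I$, and set
\[
\cR_\cX(\by)=\textsc{Epoch}\big(\tfrac12\sqn{\bA\cdot{}-\bb},\,1,\,\cL,\,\by,\,\lceil288\sqrt\theta\rceil\big).
\]
\end{itemize}
In both cases, setting $\bb=0$ gives $\cR_\cV$.

\begin{theorem}\label{thm:upper}
On every $Q$-varying network satisfying \eqref{eq:params}, and for $\eps\le1/2$, method \eqref{eq:restart} finds an $\eps$-solution with $O(N)$ primal gradients per agent and
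\begin{align*}
\text{joint:}\quad&O(N\,T_Q(J))\ \text{communications},&&O(N\,T_Q(J))\ \text{multiplications by }\bA^\top\bA;\\
\text{nested:}\quad&O(N\sqrt\theta\,T_Q(\chi))\ \text{communications},&&O(N\sqrt\theta)\ \text{multiplications by }\bA^\top\bA.
\end{align*}
In each communication, an agent sends one vector of $\R^d$ to its neighbors.
\end{theorem}

Both theorems are proved in the Appendix.
The cheaper implementation takes $O(N\Gamma)$ steps of all three kinds together.
By Theorem~\ref{thm:lower}, its number of communications and its total number of steps are optimal.
Its number of gradients is optimal by \cite{nesterov2004,scaman2017}.

\section{Special cases}
Table~\ref{tab:cases} evaluates \eqref{eq:Gamma} in the range \eqref{eq:range}.
The first row with $J=\chi\theta$ is the bound of \cite{mixed2026}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Network & $Q(t)$ & Order of $\Gamma$\\
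\midrule
static & $1$ & $\sqrt J$\\
$q$ gossip matrices in any order & $\min\{t,q\}$ & $\min\{J,\sqrt{qJ},\chi\sqrt\theta\}$\\
changes at least $\tau$ rounds apart & $1+(t-1)/\tau$ & $\min\{\sqrt J+J/\tau,\ \sqrt\theta(\sqrt\chi+\chi/\tau)\}$\\
unrestricted & $t$ & $\min\{J,\chi\sqrt\theta\}$\\
\bottomrule
\end{tabular}
\caption{The optimal number of communications is $\Theta(N\Gamma)$.}\label{tab:cases}
\end{table}

\emph{The price of time variation.}
Since $\theta\le J$, the ratio $\Gamma/\sqrt J$ is at most $\chi$.
For unrestricted changes it equals $\chi$ whenever $J=\theta\ge\chi^2$.
With $q$ gossip matrices it is at most $\sqrt q$.

\emph{Rare changes.}
Without constraints, changes that are $\sqrt\chi$ rounds apart cost only a constant factor \cite{dvinskikh2026}.
With private constraints, no threshold depending only on $\chi$ has this property.
For any $\tau\ge\sqrt\chi$ and $J=\theta\ge\chi\tau^2$, the third row gives $\Gamma=\Theta(\sqrt{\chi J})$.
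Thus a network can be $\sqrt\chi$ times slower than each of its snapshots, although it stays fixed for arbitrarily many mixing times between changes.

\emph{The role of labels.}
A linear gossip scheme with coefficients fixed in advance cannot replace Algorithm~\ref{alg:switch}, even for $q=2$.
Take $W(t)=w_t(I-\one\one^\top/n)$ with $w_t\in\{1/\chi,1\}$ and $\chi\ge2$.
After $T$ rounds such a scheme acts on $\cL^\perp$ as a polynomial $\phi(w_1,\dots,w_T)$ that is affine in each variable.
Preservation of the average forces $\phi(0)=1$.
Extrapolating to zero in one variable at a time gives $1\le(\frac{\chi+1}{\chi-1})^T\max_{w\in\{1/\chi,1\}^T}|\phi(w)|$.
So halving the disagreement takes $\Omega(\chi)$ rounds.

\section{Conclusion}
With private affine constraints, a changing network can remove acceleration with respect to a matrix that never changes.
The loss is determined, up to absolute constants, by three condition numbers and the number of distinct graphs per time window.
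One of two simple strategies is always optimal: treat the constraints and the current graph as one operator, or reach approximate consensus between successive uses of the constraints.

Our lower bounds are for the span model of Definition~\ref{def:alg}.
When the joint implementation is the cheaper one, we have not determined whether its number of matrix multiplications can be reduced at the same communication cost.
It would also be useful to know whether the agents can infer the labels with short messages at no loss in the rate.

\section{Appendix}
\subsection{Proof of Theorem~\ref{thm:lower}}
The construction depends on positive integers $m,s,r,\Delta$, where $s$ divides $m$. They are chosen at the end. Put
\[
h=r\Delta,\qquad\rho=r\Delta^2 .
\]

\paragraph{The graphs.}
Choose a prime $p$ with $3h\le p\le6h$ and identify $\F_p$ with $\{1,\dots,p\}$.
Let $U_1=\{1,\dots,h\}$ and $U_2=\{2h+1,\dots,3h\}$.
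For $\beta=0,\dots,r-1$ define a weighted tree on $\{1,\dots,p\}$ as follows.
The vertices $h+\beta\Delta+1,\dots,h+(\beta+1)\Delta$ form a path with unit weights.
Every smaller vertex is joined to the first vertex of the path, and every larger vertex to the last one, with weight $1/p$.
These trees interpolate between the path of \cite{scaman2017} and the rotating stars of \cite{kovalev2021lower}; weighted Laplacians are also used for this purpose in \cite{metelev2023}.

Let $\Lambda_\beta$ be the Laplacian of the tree. Weighted degrees are at most $2$, so $\Lambda_\beta\preceq4I$.
Split $v^\top\Lambda_\beta v=E_1+E_2$ into the contributions of the path and of the other edges, and let $o$ be the first vertex of the path.
A path vertex $u$ satisfies $(v_u-v_o)^2\le\Delta E_1$.
Any other vertex $u$, with neighbor $u'$, satisfies $(v_u-v_o)^2\le2(v_u-v_{u'})^2+2\Delta E_1$.
Summing gives $\sum_u(v_u-v_o)^2\le2p\Delta(E_1+E_2)$, so $\lminp(\Lambda_\beta)\ge1/(12\rho)$.

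Let $e\ge1$ be minimal with $p^e\ge s$, and choose distinct $\alpha_1,\dots,\alpha_s\in\F_p^e$.
The agents are the pairs $i=(i',i'')\in\F_p\times\F_p^e$. Put
\[
\omega_a(i)=i'+\ip{\alpha_a}{i''}\in\F_p,\qquad a=1,\dots,s.
\]
This is the standard pairwise independent family: for $a\ne a'$ and a uniformly random agent, $(\omega_a,\omega_{a'})$ is uniform on $\F_p^2$.
In the coordinates $(\omega_a(i),i'')$ define
\[
W_{a,\beta}=\tfrac15(\Lambda_\beta\otimes I+I\otimes\Pi),
\]
where $\Pi$ is the projection of $\R^{p^e}$ onto the vectors with zero mean.
This is a gossip matrix, with
\begin{equation}\label{eq:chi}
W_{a,\beta}\preceq I,\qquad\lminp(W_{a,\beta})\ge\frac1{60\rho}.
\end{equation}

Time is divided into \emph{stages} of $h$ rounds.
They are indexed in lexicographic order by $(j,\nu)$, with $j\ge1$ and $1\le\nu\le m$.
Put $a(\nu)=\lceil\nu s/m\rceil$.
Stage $(j,\nu)$ uses $W_{a(\nu),0},\dots,W_{a(\nu),r-1}$ in this order, each for $\Delta$ rounds.

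\paragraph{The problem.}
Coordinates are indexed in lexicographic order by $(j,\ell)$, with $j\ge1$ and $0\le\ell\le2m$. We call $j$ the \emph{block}.
Let $w_0=w_{2m}=\sqrt m$ and $w_\ell=1$ otherwise, so that $\sum_\ell w_\ell^2=4m-1$.
Define the sets of agents
\[
S_{2\nu-1}=\omega_{a(\nu)}^{-1}(U_1),\qquad S_{2\nu}=\omega_{a(\nu)}^{-1}(U_2),\qquad\nu=1,\dots,m.
\]
Each has $nh/p\ge n/6$ elements.
Let $b_i=0$, and let $A_ix$ have the entries
\[
\frac12\Big(\frac{x_{j,\ell}}{w_\ell}-\frac{x_{j,\ell-1}}{w_{\ell-1}}\Big)
\qquad\text{for all $j\ge1$ and all $\ell$ with $i\in S_\ell$}.
\]
An agent in none of the sets has $A_i=0$.
Since $S_{2\nu-1}\cap S_{2\nu}=\emptyset$, the only rows of $A_i$ that can overlap are the rows $2\nu$ and $2\nu+1$ of one block.
The Gram matrix of such a pair has eigenvalues $1/4$ and $3/4$, and every row has squared norm in $[1/4,1/2]$.
So the nonzero spectrum of $\bA^\top\bA$ lies in $[1/4,3/4]$.

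Every agent has the objective
\begin{equation}\label{eq:f}
f(x)=\frac\mu2\sqn x+\frac{L-\mu}4\Big((x_{1,0}-\sqrt m)^2+\sum_{j\ge1}(x_{j,2m}-x_{j+1,0})^2\Big),
\end{equation}
which is $\mu$-strongly convex and $L$-smooth.

\begin{lemma}\label{lem:spectrum}
The inequalities \eqref{eq:params} hold with $60\rho$, $192m^2$ and $24000\,m^2(1+\rho/s)$ in place of $\chi$, $\theta$ and $J$.
\end{lemma}
\begin{proof}
The first is \eqref{eq:chi}.
The other two operators act on each block separately and in the same way, so we consider one block. Its feasible vectors are the multiples of $w$.
For real numbers $u_0,\dots,u_{2m}$,
\begin{equation}\label{eq:path}
\sum_\ell w_\ell^2(u_\ell-u_0)^2\le4m\Big(\sum_{\ell=1}^{2m}|u_\ell-u_{\ell-1}|\Big)^2 .
\end{equation}
If $x_\ell=w_\ell u_\ell$, then $\frac1n\sum_i\sqn{A_ix}\ge\frac1{24}\sum_\ell(u_\ell-u_{\ell-1})^2$.
Together with \eqref{eq:path} and the Cauchy--Schwarz inequality, this proves the second claim.

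For the third, fix $W=W_{a,\beta}$.
Put $\rho_\ell=\rho$ if $a(\lceil\ell/2\rceil)=a$, and $\rho_\ell=1$ otherwise.
The first case occurs for $2m/s$ indices, so $\sum_\ell\rho_\ell\le2m(1+\rho/s)$.
For $v\in\R^n$, let $\bar v$ be its mean and $\bar v^{(\ell)}$ its mean over $S_\ell$. We have
\begin{equation}\label{eq:means}
n\big(\bar v^{(\ell)}\big)^2\le6\sum_{i\in S_\ell}v_i^2,\qquad
n\big(\bar v^{(\ell)}-\bar v\big)^2\le360\,\rho_\ell\sqn v_W .
\end{equation}
The first inequality is Cauchy--Schwarz.
If $a(\lceil\ell/2\rceil)=a$, the second follows by applying the first to $v-\bar v\one$ and using \eqref{eq:chi}.
Otherwise let $z=(I\otimes\Pi)v$, so that $\sqn z\le5\sqn v_W$.
The vector $v-z$ is a function of $\omega_a$ with mean $\bar v$.
By pairwise independence, its mean over $S_\ell$ is also $\bar v$.
Hence $\bar v^{(\ell)}-\bar v=\bar z^{(\ell)}$, and we apply the first inequality to $z$.

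Now let the $\ell$-th coordinates of the agents form the vector $w_\ell u_\ell$, with $u_\ell\in\R^n$.
The quadratic form of $\bA^\top\bA+W\otimes I$ is $E=E_A+E_W$, where
\[
E_A=\frac14\sum_{\ell=1}^{2m}\sum_{i\in S_\ell}(u_{\ell,i}-u_{\ell-1,i})^2,\qquad
E_W=\sum_{\ell=0}^{2m}w_\ell^2\sqn{u_\ell}_W .
\]
Apply \eqref{eq:means} to $v=u_\ell-u_{\ell-1}$, and use $\bar v^2\le2(\bar v^{(\ell)})^2+2(\bar v^{(\ell)}-\bar v)^2$ and $\sum_\ell\sqn{u_\ell-u_{\ell-1}}_W\le4E_W$. This gives
\[
n\sum_{\ell=1}^{2m}\frac{(\bar u_\ell-\bar u_{\ell-1})^2}{\rho_\ell}\le48E_A+2880E_W\le2880E .
\]
By \eqref{eq:chi}, \eqref{eq:path} and Cauchy--Schwarz with the weights $\rho_\ell$, the squared distance to the kernel is at most
\begin{align*}
\sum_\ell w_\ell^2\sqn{u_\ell-\bar u_0\one}
&=\sum_\ell w_\ell^2\sqn{u_\ell-\bar u_\ell\one}+n\sum_\ell w_\ell^2(\bar u_\ell-\bar u_0)^2\\
&\le60\rho E+4m\cdot2m(1+\rho/s)\cdot2880E .
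\end{align*}
Since $s\le m$, we have $\rho\le m^2\rho/s$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:progress}
After $K$ communications, all $\cM_i$ are supported on the first $1+\lfloor K/(mh)\rfloor$ blocks.
\end{lemma}
\begin{proof}
For stage $(j,\nu)$ put $\omega=\omega_{a(\nu)}$.
Let $Z^-$ consist of the vectors supported strictly before the coordinate $(j,2\nu-1)$, and $Z^+$ of those supported up to and including it.
We claim that after $t$ rounds of this stage, $0\le t\le h$, and any number of local steps,
\begin{equation}\label{eq:invariant}
\cM_i\subseteq Z^+\ \text{for all }i,\qquad\cM_i\subseteq Z^-\ \text{if }\omega(i)>h+t .
\end{equation}
This holds at the start of the first stage.

Consider a local step.
The Hessian of $f$ and its inverse preserve $Z^-$ and $Z^+$, and $\nabla f(0)\in Z^-$.
So $\nabla f$ and $\nabla f^*$ preserve both subspaces.
If $\omega(i)>h+t$, then $i\notin S_{2\nu-1}$, so $A_i^\top A_i$ preserves $Z^-$.
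If $\omega(i)\le h+t\le2h$, then $i\notin S_{2\nu}$, so $A_i^\top A_i$ preserves $Z^+$.
Thus local steps preserve \eqref{eq:invariant}.

For $t<h$, the next round uses the tree with $\beta=\lfloor t/\Delta\rfloor$.
In this tree all neighbors of $\{1,\dots,h+t\}$ lie in $\{1,\dots,h+t+1\}$.
The edges that come from $I\otimes\Pi$ do not change $\omega$.
Hence \eqref{eq:invariant} passes from $t$ to $t+1$.
Finally, $Z^+$ of one stage is contained in $Z^-$ of the next, so the induction continues.
Each value of $j$ occupies $mh$ rounds.
\end{proof}

\begin{lemma}\label{lem:count}
The network is $Q$-varying if
\begin{equation}\label{eq:count}
\big(r=1\ \text{ or }\ 3r\le Q(h)\big)\quad\text{and}\quad\big(s=1\ \text{ or }\ 3rs\le Q(mh)\big).
\end{equation}
\end{lemma}
\begin{proof}
Let a window of $t$ rounds contain $q\ge2$ distinct matrices.
Then $t\ge2$ and $rs>1$, so $Q\not\equiv1$. Concavity gives $Q(t)>1$, which settles the case $q=2$.

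Let $q\ge3$. We use two facts.
First, $Q(t)\ge Q(t')\min\{1,t/t'\}$ for all $t'\ge1$.
Second, a window that meets $k\ge3$ consecutive intervals of length $l$ has $t\ge(k-2)l\ge kl/3$.
The index $a$ is constant on intervals of length $mh/s$.
If it takes at least three values in the window, then $s>1$ and
\[
q\le r\min\{s,3ts/(mh)\}\le3rs\min\{1,t/(mh)\}\le Q(t).
\]
Otherwise $q\le2r$, so $r>1$. The matrix is constant on intervals of length $\Delta$, and therefore
$q\le\min\{2r,3t/\Delta\}\le3r\min\{1,t/h\}\le Q(t)$.
\end{proof}

For $Q(t)=1+(t-1)/\tau$, condition \eqref{eq:count} gives $\Delta\ge\tau$ if $r>1$, and $mh/s\ge\tau$ if $s>1$.
So the changes in our network are indeed at least $\tau$ rounds apart, as the third row of Table~\ref{tab:cases} requires.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $C_0=1015\cdot24000$ and put
\[
\chi'=\chi/C_0,\qquad\theta'=\theta/C_0,\qquad J'=\min\{J/C_0,\chi'\theta'\},\qquad u=J'/\theta'\in[1,\chi'].
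\]
Let $\Gamma'$ be \eqref{eq:Gamma} for these parameters.
By \eqref{eq:range} and \eqref{eq:TQ}, $\Gamma'\ge\Gamma/(3C_0^2)$ and $\sqrt{J'}\le\Gamma'\le J'$.
Define the real numbers
\[
m_0=\sqrt{\theta'},\quad h_0=\frac{\Gamma'}{m_0},\quad\rho_0=\min\{\chi',h_0^2,um_0\},\quad
\Delta_0=\frac{\rho_0}{h_0},\quad r_0=\frac{h_0^2}{\rho_0},\quad s_0=\frac{\rho_0}u .
\]
We have $\sqrt u\le h_0\le um_0$ and $h_0\le T_Q(\chi')\le\chi'$.
Hence $\rho_0\ge\max\{u,h_0\}$, so $\Delta_0,r_0\ge1$ and $1\le s_0\le m_0$.
Since $\Gamma'\le T_Q(J')$ and $h_0\le T_Q(\chi')$,
\begin{equation}\label{eq:ideal}
r_0s_0=\frac{\Gamma'^2}{J'}\le Q(m_0h_0),\qquad
r_0=\max\Big\{\frac{h_0^2}{\chi'},\,1,\,\frac{h_0^2}{um_0}\Big\}\le Q(h_0).
\end{equation}
For the last entry of the maximum we used $h_0^2/u=r_0s_0\le Q(m_0h_0)\le m_0Q(h_0)$.

Let $[x]$ be the largest of $1,2,4,\dots$ not exceeding $\max\{x,1\}$. Set
\[
m=[m_0],\qquad s=[s_0/3],\qquad r=[r_0/3],\qquad\Delta=\lceil12\Delta_0\rceil .
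\]
Then $s$ divides $m$, $r_0/6\le r\le r_0$ and $s\ge s_0/6$. It follows that $h\ge2h_0$ and $mh\ge m_0h_0=\Gamma'$.
If $r>1$ then $3r\le r_0$, and if $s>1$ then $3s\le s_0$.
So \eqref{eq:ideal} implies \eqref{eq:count}, and the network is $Q$-varying. Moreover,
\[
\rho\le169\rho_0\le169\chi',\qquad m^2\le\theta',\qquad m^2(1+\rho/s)\le\theta'(1+1014u)\le1015J'.
\]
By Lemma~\ref{lem:spectrum}, the inequalities \eqref{eq:params} hold.

It remains to locate the solution.
Feasible points have the form $x_{j,\ell}=w_\ell y_j$. On them, with $y_0=1$, the objective is Nesterov's function \cite{nesterov2004}:
\[
f=\frac{\mu(4m-1)}2\sum_{j\ge1}y_j^2+\frac{(L-\mu)m}4\sum_{j\ge0}(y_j-y_{j+1})^2 .
\]
Its minimizer is $y_j=\exp(-\gamma j)$, where $\gamma>0$ and
\[
2\cosh\gamma-2=\frac{2(4m-1)}{m(\kappa-1)}\le\frac8{\kappa-1}.
\]
Thus $\gamma\le4/\sqrt\kappa$ and $\exp(-\gamma)\ge1/10$.
The common value $x^*$ of the solution has $\norm{x^*}\ge\sqrt m/10$.
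Therefore $\norm{\nabla f(x^*)}\le L\norm{x^*}+L\sqrt m/2\le6L\norm{x^*}$, and $R_0^2\le37\sqn{\bx^*}$.
By Lemma~\ref{lem:progress}, any output after $K$ communications satisfies
\[
\sqn{\bx-\bx^*}\ge\exp\Big(-2\gamma\Big(1+\frac K{mh}\Big)\Big)\sqn{\bx^*}
\ge\frac{R_0^2}{37}\exp\Big(-\frac8{\sqrt\kappa}\Big(1+\frac K{\Gamma'}\Big)\Big).
\]
So an $\eps$-solution requires $K\ge\Gamma'\big(\frac{\sqrt\kappa}8\ln\frac1{37\eps}-1\big)$, which proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower-free}}
\begin{proof}
Use the construction above with $\theta=C_0$, $J=\chi$, and $L'=L/13$ in place of $L$ in \eqref{eq:f}.
Then $m=s=1$ and $h\ge T_Q(\chi)/C_0$.
Remove the constraints and set
\[
f_i(x)=f(x)+(L'-\mu)\frac ph\sqn{A_ix}.
\]
These functions are $\mu$-strongly convex and $L$-smooth.
In the proof of Lemma~\ref{lem:progress}, the Hessian of $f_i$ preserves $Z^-$ when $\omega(i)>h+t$, and $Z^+$ otherwise.
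It is symmetric and positive definite, so its inverse does the same. Hence the lemma remains valid.

Number the coordinates consecutively and put $x_{[0]}=1$. Then
\[
\frac1n\sum_if_i(x)=\frac\mu2\sqn x+\frac{L'-\mu}4\sum_{k\ge0}(x_{[k]}-x_{[k+1]})^2 .
\]
The minimizer is $x^*_{[k]}=\exp(-\gamma k)$ with $2\cosh\gamma-2=2\mu/(L'-\mu)$.
So $\gamma\le8/\sqrt\kappa$ and $\norm{x^*}\ge1/4$, which gives $\norm{\nabla f_i(x^*)}\le2L\norm{x^*}$ and $R_0^2\le5\sqn{\bx^*}$.
A block has three coordinates, so after $K$ communications
$\sqn{\bx-\bx^*}\ge\frac15\exp(-6\gamma(1+K/h))R_0^2$. The theorem follows.
\end{proof}

\subsection{Auxiliary lemma for Theorems~\ref{thm:outer} and~\ref{thm:upper}}
As in \cite{li2021}, we treat the projected iterates as an inexact accelerated method.
We bound the errors by a small-gain argument in the spirit of \cite{nedic2017}.

\begin{lemma}\label{lem:epoch}
Let $H$ be convex and $L_H$-smooth, let $\hat\bx$ be any minimizer of $H$ on $\cY$, and put
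$R^2=\sqn{\by^0-\hat\bx}+\sqn{\nabla H(\hat\bx)}/L_H^2$.
The output of Algorithm~\ref{alg:epoch} satisfies
\[
H(P_\cY\bx^M)-H(\hat\bx)\le\frac{36L_HR^2}{M^2},\qquad\dist(\bx^M,\cY)\le\frac{8R}M .
\]
If also $H(P_\cY\bx^M)-H(\hat\bx)\ge\frac{L_H}{2\xi}\sqn{P_\cY\bx^M-\hat\bx}$ with $\xi\ge1$, then $\norm{\bx^M-\hat\bx}\le12\sqrt\xi\,R/M$.
\end{lemma}
\begin{proof}
Scale so that $L_H=1$. A bar denotes projection onto $\cY$. Put $\bp^k=P_\cU\bg^k$ and $t_k=(k+2)/2$.
By induction $P_\cU\bs^k=\bp^k$. Therefore $\bar\bx^{k+1}=\bar\by^k-\frac12\bp^k$ and $\bar\by^{k+1}=\bar\bx^{k+1}+\frac k{k+3}(\bar\bx^{k+1}-\bar\bx^k)$.
Define $\bz^0=\bar\by^0$ and $\bz^{k+1}=\bz^k-\frac{t_k}2\bp^k$. Another induction gives
\[
\bar\by^k=(1-t_k^{-1})\bar\bx^k+t_k^{-1}\bz^k .
\]
Introduce
\begin{gather*}
\alpha_k=\norm{\by^k-\bar\by^k},\qquad\beta_k=\tfrac12\norm{\bs^k-\bp^k},\qquad\gamma_k=\norm{\bx^k-\bar\bx^k},\qquad\pi_k=\norm{\bp^k},\\
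\phi_k=H(\bar\bx^k)-H(\hat\bx)\ge0,\qquad\sigma_0=0,\qquad\sigma_k=\norm{\nabla H(\bar\bx^k)-\bg^k}\quad(k\ge1).
\end{gather*}
Let $l_k(\bx)=H(\by^k)+\ip{\bg^k}{\bx-\by^k}$. Smoothness and convexity give
\[
H(\bar\bx^{k+1})\le l_k(\bar\by^k)-\tfrac38\pi_k^2+\tfrac12\alpha_k^2,\qquad
l_k(\bar\bx^k)\le H(\bar\bx^k)-\tfrac12\sigma_k^2,\qquad
l_k(\bz^k)\le H(\hat\bx)+\ip{\bp^k}{\bz^k-\hat\bx}.
\]
Also $t_k\ip{\bp^k}{\bz^k-\hat\bx}=\sqn{\bz^k-\hat\bx}-\sqn{\bz^{k+1}-\hat\bx}+\frac14t_k^2\pi_k^2$. Since $l_k$ is affine, these combine to
\[
t_k^2\phi_{k+1}+\sqn{\bz^{k+1}-\hat\bx}\le(t_k^2-t_k)\big(\phi_k-\tfrac12\sigma_k^2\big)+\sqn{\bz^k-\hat\bx}-\tfrac18t_k^2\pi_k^2+\tfrac12t_k^2\alpha_k^2 .
\]
We have $t_0=1$, and $t_k^2/3\le t_k^2-t_k\le t_{k-1}^2$ for $k\ge1$.
For a real sequence write $|u|^2=\sum_{k<M}t_k^2u_k^2$. Summing over $k<M$ gives
\begin{equation}\label{eq:energy}
t_{M-1}^2\phi_M+\tfrac18\big(|\sigma|^2+|\pi|^2\big)\le R^2+\tfrac12|\alpha|^2 .
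\end{equation}
In particular $|\sigma|+|\pi|\le4R+3|\alpha|$.

Next, $\alpha_0,\beta_0,\gamma_0\le R$.
For $k\ge1$ we have $\norm{\bg^k-\bg^{k-1}}\le\sigma_k+\norm{\bar\bx^k-\by^{k-1}}\le\sigma_k+\frac12\pi_{k-1}+\alpha_{k-1}$, so the updates give
\[
\gamma_k\le\alpha_{k-1}+\beta_{k-1},\qquad
\alpha_k\le\delta(2\gamma_k+\gamma_{k-1}),\qquad
\beta_k\le\delta\big(\beta_{k-1}+\tfrac12\sigma_k+\tfrac14\pi_{k-1}+\tfrac12\alpha_{k-1}\big).
\]
Let $S=|\alpha|+|\beta|$. Since $t_k\le2t_{k-1}$, we obtain
\[
|\gamma|\le R+2S,\qquad|\alpha|\le R+4\delta|\gamma|,\qquad
|\beta|\le R+\delta\big(2|\beta|+\tfrac12|\sigma|+\tfrac12|\pi|+|\alpha|\big).
\]
Hence $S\le(2+6\delta)R+\frac{21}2\delta S$, which for $\delta=1/24$ means $S\le4R$.
Now \eqref{eq:energy} gives $t_{M-1}^2\phi_M\le9R^2$, and $t_{M-1}\gamma_M\le S\le4R$.
As $t_{M-1}\ge M/2$, the first two claims follow.
Under the additional assumption, $\sqn{\bx^M-\hat\bx}\le2\xi\phi_M+\gamma_M^2\le136\,\xi R^2/M^2$.
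\end{proof}

\subsection{Proof of Theorem~\ref{thm:outer}}
\begin{proof}
Suppose that $\bl\perp\cV$, and put $R^2=\sqn{\bx-\bx^*}+\sqn{\bl-\nabla F(\bx^*)}/L^2$. Initially $\bl=0$ and $R=R_0$.
The function $F-\ip\bl\cdot$ differs from $F$ by a constant on $\cX$.
So Lemma~\ref{lem:epoch} applies with $\hat\bx=\bx^*$ and $\xi=\kappa$, and gives $\norm{\bx^+-\bx^*}\le R/8$.
Since $\cR_\cV$ preserves the component in $\cV$, we have $\bl^+\perp\cV$.
Also $\nabla F(\bx^*)\perp\cV$ by optimality. Taking components in $\cV^\perp$ in \eqref{eq:restart},
\[
\norm{\bl^+-\nabla F(\bx^*)}\le\norm{\nabla F(\bx^+)-\nabla F(\bx^*)}+\delta\norm{\nabla F(\bx^+)-\bl}
\le\frac{LR}8+\frac{9\delta LR}8\le\frac{LR}4 .
\]
Thus the new value of $R^2$ is at most $R^2/64+R^2/16\le R^2/4$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:switch}}
\begin{proof}
All $\bz_a$ lie in $\cU^\perp$, so every $\bx^t$ and $\bv^t$ has the same component in $\cU$ as $\bx^0$.
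By linearity we may assume $\bx^0\perp\cU$.

Let $\bu_a$ be the sum of the vectors $\bv^t$ produced so far in rounds with label $a$. Then $\bz_a=\bK_a\bu_a$.
Put $B_a=\bK_a-\bK_a^2\succeq\frac12\bK_a$. We show that the quantity
\[
\sqn{\bx^t}+\sum_{a=1}^q\sqn{\bu_a}_{B_a}
\]
never increases.
In round $t$, with $a=a_t$, only $\bu_a$ changes, and it becomes $\bu_a^+=\bu_a+\bv^t$.
We have $\bx^t=(I-\bK_a)\bv^t$ and $\bx^{t-1}=\bx^t+\bK_a\bu_a^+$. Therefore
\[
\sqn{\bx^{t-1}}-\sqn{\bx^t}\ge2\ip{\bx^t}{\bK_a\bu_a^+}=2\ip{\bu_a^+-\bu_a}{B_a\bu_a^+}\ge\sqn{\bu_a^+}_{B_a}-\sqn{\bu_a}_{B_a},
\]
as required.
After round $T$, since $\bu_a\perp\cU$, we get $\sum_a\sqn{\bu_a}\le2\xi\sum_a\sqn{\bu_a}_{B_a}\le2\xi\sqn{\bx^0}$.
Finally $T\bv=\sum_a\bu_a$, so $T\norm\bv\le\sqrt{2q\xi}\,\norm{\bx^0}$ by Cauchy--Schwarz.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
By Theorem~\ref{thm:outer}, it suffices to show that each implementation is an approximate projector onto $\cX$ and to count its cost.
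The case of $\cV$ is the special case $\bb=0$.

In the joint implementation, the operators satisfy Theorem~\ref{thm:switch} with $\cU=\cV$ and $\xi=4J$.
Since $\bK_a\bv-\frac14\bA^\top\bb=\bK_a(\bv-\bx^*)$, the procedure is Algorithm~\ref{alg:switch} with the origin moved to $\bx^*$.
By \eqref{eq:T} it needs $O(T_Q(J))$ rounds. Each uses one communication and one multiplication.

In the nested implementation, Theorem~\ref{thm:switch} with $\cU=\cL$ and $\xi=2\chi$ gives $\cR_\cL$ in $O(T_Q(\chi))$ communications.
Apply Lemma~\ref{lem:epoch} to $H(\bx)=\frac12\sqn{\bA\bx-\bb}$, $\cY=\cL$ and $\hat\bx=P_\cX\by$.
Here $\nabla H(\hat\bx)=0$, so $R=\dist(\by,\cX)$.
All gradients of $H$ are orthogonal to $\cV$, and $\cR_\cL$ preserves components in $\cV\subseteq\cL$.
Hence all $\bs^k$ are orthogonal to $\cV$, and $P_\cX\bx^M=\hat\bx$.
It follows that $P_\cL\bx^M-\hat\bx\in\cL\cap\cV^\perp$.
By \eqref{eq:params}, the additional assumption of Lemma~\ref{lem:epoch} then holds with $\xi=\theta$. Therefore
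\[
\dist(\bx^M,\cX)\le\frac{12\sqrt\theta}{M}\dist(\by,\cX)\le\delta\dist(\by,\cX).
\]
The cost is $O(\sqrt\theta)$ multiplications and $O(\sqrt\theta)$ calls of $\cR_\cL$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{nedic2010} A. Nedi\'c, A. Ozdaglar, P. A. Parrilo. Constrained consensus and optimization in multi-agent networks. \emph{IEEE Trans. Automat. Control} 55(4), 2010.
\bibitem{scaman2017} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017. arXiv:1702.08704.
\bibitem{kovalev2021adom} D. Kovalev, E. Shulgin, P. Richt\'arik, A. Rogozin, A. Gasnikov. ADOM: Accelerated decentralized optimization method for time-varying networks. \emph{ICML}, 2021.
\bibitem{kovalev2021lower} D. Kovalev, E. Gasanov, P. Richt\'arik, A. Gasnikov. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. \emph{NeurIPS}, 2021. arXiv:2106.04469.
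\bibitem{li2021} H. Li, Z. Lin. Accelerated gradient tracking over time-varying graphs for decentralized optimization. arXiv:2104.02596, 2021.
\bibitem{metelev2023} D. Metelev, A. Beznosikov, A. Rogozin, A. Gasnikov, A. Proskurnikov. Decentralized optimization over slowly time-varying graphs: algorithms and lower bounds. arXiv:2307.12562, 2023.
\bibitem{dvinskikh2026} D. Dvinskikh, A. Novitskii, D. Yarmoshik, A. Rogozin, V. Matyukhin, A. Gasnikov. Accelerated consensus and decentralized optimization over slowly varying networks. arXiv:2609.33824, 2026.
\bibitem{salim2022} A. Salim, L. Condat, D. Kovalev, P. Richt\'arik. An optimal algorithm for strongly convex minimization under affine constraints. \emph{AISTATS}, 2022. arXiv:2102.11079.
\bibitem{rogozin2022} A. Rogozin, D. Yarmoshik, K. Kopylova, A. Gasnikov. Decentralized strongly-convex optimization with affine constraints: primal and dual approaches. arXiv:2207.04555, 2022.
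\bibitem{source} D. Yarmoshik, A. Rogozin, A. Gasnikov. Decentralized optimization with affine constraints over time-varying networks. arXiv:2307.01655, 2023.
\bibitem{mixed2026} D. Yarmoshik, N. T. Nguyen, A. Rogozin, A. Gasnikov. Decentralized optimization with mixed affine constraints. arXiv:2602.04479, 2026.
\bibitem{qu2020} G. Qu, N. Li. Accelerated distributed Nesterov gradient descent. \emph{IEEE Trans. Automat. Control} 65(6), 2020.
\bibitem{drori2015} Y. Drori, S. Sabach, M. Teboulle. A simple algorithm for a class of nonsmooth convex--concave saddle-point problems. \emph{Oper. Res. Lett.} 43(2), 2015.
\bibitem{applegate2023} D. Applegate, O. Hinder, H. Lu, M. Lubin. Faster first-order primal-dual methods for linear programming using restarts and sharpness. \emph{Math. Program.} 201, 2023.
\bibitem{dykstra1983} R. L. Dykstra. An algorithm for restricted least squares regression. \emph{J. Amer. Statist. Assoc.} 78(384), 1983.
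\bibitem{nesterov2004} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{nedic2017} A. Nedi\'c, A. Olshevsky, W. Shi. Achieving geometric convergence for distributed optimization over time-varying graphs. \emph{SIAM J. Optim.} 27(4), 2017.
\end{thebibliography}

\end{document}
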